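# A Short Proof of Infinity-Norm Covering Bounds for Regularized Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang showed that linear functions with bounded $q$-norm weights, evaluated on $n$ points of bounded $p$-norm, have infinity-norm covering numbers bounded independently of the dimension. We give a short, self-contained proof of this theorem for all $2\le p<\infty$. Earlier proofs for this range analyze an iterative algorithm or use duality of entropy numbers. Ours labels each vector of predictions by the integer point that minimizes one explicit function. Comparing the minimizer with the origin shows that there are few labels, and comparing it with its neighbors shows that the label determines the predictions up to $\epsilon$. The argument gives the constant $1$ in place of Zhang's $36$, and it also proves his bounds for entropy regularization.

## 1 Introduction

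Margin bounds for a linear classifier depend on how many different predictions the class can make on a sample, up to a given accuracy. This quantity is the infinity-norm covering number $\mathcal N_\infty$. Since the number of features may be very large or infinite, one wants to bound it using only the norms of the weights and the data.

The central result of Zhang's report [11] is such a bound. It is Theorem 2.7 there, and Theorem 4 in the journal paper [12]. Let $L(w,x)=x^Tw$, where $\|x_i\|_p\le b$, $\|w\|_q\le a$, $2\le p<\infty$ and $1/p+1/q=1$. Then for every $\epsilon>0$,

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le 36(p-1)\frac{a^2b^2}{\epsilon^2}\log_2\big[2\lceil 4ab/\epsilon+2\rceil n+1\big].\tag{1}$$

Zhang discretizes the predictions and adds a coordinate, which turns approximation into classification with a margin. He then applies the mistake bound of Grove, Littlestone and Schuurmans [4] and counts the possible outputs of their algorithm.

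Other approaches are known. For $p=2$, a bound of order $(ab/\epsilon)^2\log(2n)$ follows from the dual Sudakov inequality [7]; see [5] for a recent use. For uniformly smooth spaces there are bounds of Talagrand [8, Lemma 16.5.4] and Temlyakov [9], with unspecified constants. The latter combines greedy approximation with the duality theorem of [2].

The closest earlier work, and the simplest route to (1) that we know of, is the mirror descent construction of Dadush, Jiang and Reis [3, Section 3.3]. It minimizes the largest prediction error iteratively, applies the convergence theorem for mirror descent, and counts the possible sums of subgradients. It is written for Schatten norms, but it gives (1), with an improved constant, when run on diagonal matrices for a suitable number of steps.

We show that neither an algorithm nor an approximating weight vector is needed. Two elementary ingredients of the mirror descent proof remain: a parallelogram inequality for the norm, and a count of integer points. Both are proved below. The rest is replaced by comparing a minimizer $k\in\mathbb Z^n$ with $0$ and with its lattice neighbors. The proof of (1) uses only Hölder's inequality and one-variable calculus.

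Section 2.1 fixes the notation, and Section 2.2 contains the whole proof of (1). Section 2.3 derives some consequences, including the entropy regularized bounds for $p=\infty$. Section 3 compares the argument with the iterative ones and identifies the ideas it borrows.

## 2 Dimension independent bounds

### 2.1 Covering numbers

We use the same notion of cover as [11, Definition 2.1].

**Definition 2.1** *An $\epsilon$-cover of $Z\subset\mathbb R^n$ is a set $V\subset\mathbb R^n$ such that each $z\in Z$ satisfies $\|z-v\|_\infty\le\epsilon$ for some $v\in V$. Given constraints on $w$ and on the data, $\mathcal N_\infty(L,\epsilon,n)$ is the least size of an $\epsilon$-cover of*

$$\{(x_1^Tw,\dots,x_n^Tw): w\text{ admissible}\},$$

*maximized over admissible samples $x_1,\dots,x_n$.*

The vectors $w$ and $x_i$ may have finitely or countably many coordinates. We assume $a,b>0$, since otherwise every prediction is zero. The standard basis of $\mathbb R^n$ is denoted by $e_1,\dots,e_n$.

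### 2.2 Covering number bounds for linear systems

The first lemma produces the cover.

**Lemma 2.1** *Let $Z\subset\mathbb R^n$ and $m\ge0$. Suppose that $\Phi:\mathbb Z^n\to\mathbb R$ satisfies $\Phi(0)=0$ and, for all $k\in\mathbb Z^n$, $z\in Z$ and $1\le i\le n$,*

$$2k^Tz\le\Phi(k)+m,\tag{2}$$

$$\Phi(k+e_i)+\Phi(k-e_i)-2\Phi(k)\le2.\tag{3}$$

*Then $Z$ has a $1$-cover of size at most $(2n+1)^{\lfloor m\rfloor}$.*

*Proof.* Put $\Psi(k)=\Phi(k)+\|k\|_1$. Label each $z\in Z$ by a point $k\in\mathbb Z^n$ that minimizes

$$\Psi(k)-2k^Tz.$$

This expression vanishes at $k=0$, and by (2) it is at least $\|k\|_1-m$. Hence a minimizer exists and satisfies $\|k\|_1\le m$. Such a $k$ is a sum of $\lfloor m\rfloor$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, so there are at most $(2n+1)^{\lfloor m\rfloor}$ labels.

Comparing the minimizer $k$ with $k-e_i$ and with $k+e_i$ gives

$$\Psi(k)-\Psi(k-e_i)\;\le\;2z_i\;\le\;\Psi(k+e_i)-\Psi(k).$$

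The two ends depend only on $k$ and $i$. They differ by at most $4$, because $\Phi$ contributes at most $2$ by (3), and $\|\cdot\|_1$ contributes $|k_i+1|+|k_i-1|-2|k_i|\le2$. Thus all points with label $k$ lie in one axis-parallel cube of side $2$. The centers of these cubes form a $1$-cover. $\square$

For a squared Euclidean norm, condition (3) comes from the parallelogram law. The version for $p$-norms is classical (see [1]), and we include its standard proof.

**Lemma 2.2** *If $2\le p<\infty$, then for all $u,v\in\ell_p$,*

$$\|u+v\|_p^2+\|u-v\|_p^2-2\|u\|_p^2\le2(p-1)\|v\|_p^2.$$

*Proof.* By truncating and passing to the limit, we may assume that the dimension is finite. If $p=2$, or if $u$ is a multiple of $v$, the left side equals $2\|v\|_p^2$. Otherwise $r(t)=\|u+tv\|_p$ is positive and twice differentiable on $\mathbb R$. Differentiate $r^p=\sum_j|u_j+tv_j|^p$ twice, and apply Hölder's inequality with exponents $p/(p-2)$ and $p/2$:

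$$rr''+(p-1)(r')^2=(p-1)\,r^{2-p}\sum_j|u_j+tv_j|^{p-2}v_j^2\le(p-1)\|v\|_p^2.$$

The left side is at least $rr''+(r')^2=\frac12(r^2)''$. Therefore $g(t)=r(t)^2-(p-1)\|v\|_p^2\,t^2$ is concave. The claim is the inequality $g(1)+g(-1)\le2g(0)$. $\square$

We can now prove the main theorem.

**Theorem 2.1** *Let $2\le p<\infty$ and $1/p+1/q=1$. Under the constraints $\|x_i\|_p\le b$ and $\|w\|_q\le a$, for every $\epsilon>0$,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le(p-1)\frac{a^2b^2}{\epsilon^2}\log_2(2n+1).$$

*In particular, (1) holds.*

*Proof.* Fix the sample, and let $Z$ consist of the vectors $z=(x_1^Tw,\dots,x_n^Tw)/\epsilon$ with $\|w\|_q\le a$. Set

$$m=(p-1)\frac{a^2b^2}{\epsilon^2},\qquad \Phi(k)=\frac{\|\sum_ik_ix_i\|_p^2}{(p-1)b^2}.$$

Hölder's inequality gives (2):

$$2k^Tz=\frac2\epsilon\,w^T\sum_ik_ix_i\le\frac{2a}\epsilon\Big\|\sum_ik_ix_i\Big\|_p=2\sqrt{m\,\Phi(k)}\le\Phi(k)+m.$$

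Lemma 2.2, with $u=\sum_lk_lx_l$ and $v=x_i$, gives (3). Apply Lemma 2.1 and multiply the resulting cover by $\epsilon$. $\square$

### 2.3 Consequences of the argument

Definition 2.1 allows arbitrary centers, but (1) remains true if they must come from admissible weights. To see this, apply the construction at accuracy $\epsilon/2$ and select one admissible $w$ for each label that occurs. Predictions with the same label differ by at most $\epsilon$ in each coordinate. We obtain an $\epsilon$-cover inside the class, with constant $4$ in place of $1$.

When $m$ is comparable to $n$, it is useful to count the labels more carefully. The following order of growth is known from [9].

**Corollary 2.1** *Under the assumptions of Theorem 2.1, with $m=(p-1)a^2b^2/\epsilon^2$,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le m\log_2\big[e(1+2n/m)\big].$$

*Proof.* Let $M=\lfloor m\rfloor$. If $M=0$, there is only one label. Otherwise each label is the sum of a multiset of $M$ vectors chosen from $2n+1$, so the number of labels is at most

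$$\binom{2n+M}{M}\le\big[e(1+2n/M)\big]^M.$$

Finally, $t\ln[e(1+2n/t)]$ is increasing for $t>0$. $\square$

We next consider $p=\infty$. Let $\mu_j>0$ and $\sum_j\mu_j=1$. As in [11], define

$$\mathrm{entro}_\mu(w)=\sum_{j:\,w_j\ne0}|w_j|\ln\frac{|w_j|}{\mu_j\|w\|_1},$$

where the empty sum is zero. Only the choice of $\Phi$ has to change, and the weights may have either sign.

**Theorem 2.2** *Let $c\ge0$. Under the constraints $\|x_i\|_\infty\le b$, $\|w\|_1\le a$ and $\mathrm{entro}_\mu(w)\le c$, for every $\epsilon>0$,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le\frac{2ab^2(c+a\ln2)}{\epsilon^2}\log_2(2n+1).$$

*Proof.* For a bounded vector $u$, let $H(u)=\ln\sum_j\mu_j\cosh u_j$. Then $H\ge0$ and $H(0)=0$. If $w$ is admissible and $s=\|w\|_1>0$, Jensen's inequality gives

$$\sum_j|w_ju_j|-\mathrm{entro}_\mu(w)=s\sum_{j:\,w_j\ne0}\frac{|w_j|}s\ln\frac{s\mu_je^{|u_j|}}{|w_j|}\le s\ln\sum_j\mu_je^{|u_j|}.$$

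Since $e^{|t|}\le2\cosh t$ and $s\le a$, it follows that

$$w^Tu\le aH(u)+c+a\ln2.\tag{4}$$

This also holds for $w=0$.

For bounded $u$ and $v$, the sum $S(t)=\sum_j\mu_j\cosh(u_j+tv_j)$ may be differentiated term by term, and $(\ln S)''\le S''/S\le\|v\|_\infty^2$. Hence

$$H(u+v)+H(u-v)-2H(u)\le\|v\|_\infty^2.\tag{5}$$

Let $Z$ again consist of the admissible prediction vectors divided by $\epsilon$, and set

$$m=\frac{2ab^2(c+a\ln2)}{\epsilon^2},\qquad u(k)=\frac{\epsilon}{ab^2}\sum_ik_ix_i,\qquad\Phi(k)=\frac{2a^2b^2}{\epsilon^2}H(u(k)).$$

We have $2k^Tz=(2ab^2/\epsilon^2)\,w^Tu(k)$, so (4) gives (2). We also have $\|u(e_i)\|_\infty\le\epsilon/(ab)$, so (5) gives (3). Apply Lemma 2.1 and multiply the cover by $\epsilon$. $\square$

In finite dimension $d$, the choice $\mu_j=1/d$ gives $\mathrm{entro}_\mu(w)\le\|w\|_1\ln d$. Taking $c=a\ln d$ yields the following bound.

**Corollary 2.2** *In dimension $d$, under the constraints $\|x_i\|_\infty\le b$ and $\|w\|_1\le a$, for every $\epsilon>0$,*

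$$\log_2\mathcal N_\infty(L,\epsilon,n)\le\frac{2a^2b^2\ln(2d)}{\epsilon^2}\log_2(2n+1).$$

Theorem 2.2 and Corollary 2.2 imply Theorem 2.8 and Corollaries 2.2 and 2.3 of [11].

## 3 Discussion

We have derived (1) and the other infinity-norm bounds of [11, Section 2.2] from one minimization over $\mathbb Z^n$. The contribution is the proof. We do not claim the constant in Theorem 2.1 as new, since the method of [3] gives the same exponent $m$ up to rounding.

The simplification can be seen by listing what an iterative proof has to do, even after Zhang's reduction to classification is removed. It defines a gradient map that turns a sum of data points into a weight vector. It specifies an update at a badly predicted point. It then proves a progress inequality for that update and sums it along the trajectory to bound the number of steps. All of this serves to construct a weight vector whose predictions are close to those of $w$.

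A covering bound requires less: it is enough that two weight vectors with the same label make similar predictions. Lemma 2.1 obtains this directly from minimality, so none of the steps just listed occurs. The lemma assumes neither convexity nor differentiability, and $\Phi$ only needs to be defined on the lattice.

Several ingredients are borrowed. Counting short integer combinations goes back to Maurey's empirical method, and it is applied to the data points in both [11] and [3]. The squared $p$-norm and the logarithm of a sum of exponentials are the usual potentials of online learning [4], and Zhang already points to the role of Legendre duality in his proofs. Our labels are the optimizers in a discrete Legendre transform, a standard object in discrete convex analysis [6]. For $p=2$, the function minimized in Lemma 2.1 is, up to scaling, the dual objective of support vector regression without an offset [10], restricted to integer coefficients. We have not found an earlier proof of (1) that uses the cells of this minimization as the cover and bounds their widths by second differences.
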